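# The lasso subgradient reveals the randomization: a dimension limit for selective inference in quantile regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Panigrahi and He (2024) select variables by adding Gaussian noise to an $\ell_1$-penalized smoothed quantile regression. For a fixed number $p$ of covariates, their intervals have asymptotically exact coverage given the lasso subgradient and a projection of the lasso estimate. We ask how far $p$ can grow.

We study a selected model of fixed size that contains an intercept, with the remaining covariates being independent Gaussian noise and $\log p=o(\sqrt n)$. Suppose that the quantile level $\tau$ is not $1/2$, and that the target coefficient varies with $\tau$ and is the only one near the selection threshold. We prove that their guarantee then holds if and only if $p=o(n)$. Beyond that point, the subgradient reveals the added noise.

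No other interval avoids this loss. If $p/n$ has a large finite limit, the smallest expected length compatible with the guarantee is of order $n^{-1/2}\log(p/n)$, and we find the leading constant. If $p/n\to\infty$, expected length $O(n^{-1/2})$ is impossible. A vanishing change to the law of the noise restores the original guarantee throughout our setting.

## 1 Introduction

Intervals that condition on the outcome of the lasso can have infinite expected length. Adding noise before selection is the standard remedy. The data are then no longer confined to a hard selection region, and in Gaussian models the intervals have bounded length.

Wang, Panigrahi and He (2024), henceforth WPH, bring this remedy to quantile regression. Their pivot has the same form as in least squares. Their theory keeps $p$ fixed, while their simulations go up to $p>n$. We show that the analogy with least squares ends when $p$ is of order $n$, for a reason specific to the quantile score.

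### 1.1 The randomized SQR method

Let $(y_i,x_i)\in\mathbb R\times\mathbb R^p$, $i\le n$, be i.i.d. Let $\rho_\tau$ be the check loss and $K_h$ the Gaussian kernel with bandwidth $h$. Randomized smoothed quantile regression (SQR) solves

$$
\min_\beta\ \frac1{\sqrt n}\sum_{i=1}^n(\rho_\tau*K_h)(y_i-x_i^\top\beta)+\lambda\|\beta\|_1-\omega^\top\beta,
\qquad \omega\sim N(0,\delta^2I_p),\tag{1}
$$

with $\omega$ independent of the data. A solution $\widehat\beta$ satisfies

$$
n^{-1/2}\sum_i x_i\psi_i+\widehat D=\omega,\qquad
\psi_i=\Phi\{(x_i^\top\widehat\beta-y_i)/h\}-\tau,\tag{2}
$$

where $\widehat D$ is a subgradient of the penalty. Theorem 1 of WPH gives asymptotically exact coverage conditional on $\widehat D$ and on a linear projection $\widehat V$ of $\widehat\beta$.

### 1.2 The mechanism and a first example

Without smoothing, the score takes two values. Its square is therefore an affine function of the score:

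$$
\psi^2=\tau(1-\tau)+(1-2\tau)\psi .
$$

If the first covariate is an intercept, then (2) ties $\sum_i\psi_i$ to $\omega_1$. Hence it also ties $\sum_i\psi_i^2$ to $\omega_1$.

The entry of $\widehat D$ for an irrelevant standardized covariate has conditional variance $\delta^2+n^{-1}\sum_i\psi_i^2$. Together, $p$ such entries estimate this variance to within $p^{-1/2}$. Unless $\tau=1/2$, they determine $\omega_1$ to within $\sqrt{n/p}$. Conditioning on $\widehat D$ thus conditions on the noise that was meant to protect the inference.

For example, let the selected model consist of the intercept alone, selected with limiting probability $1/2$. Take $\delta^2=\tau(1-\tau)$ and $p/n\to\infty$. In the limit, the WPH pivot is $U^2$, where $U$ is uniform on $(\Phi(-\omega_1/\delta),1)$ given selection and $\omega_1$ (Appendix C.1). Given $\omega_1$, a nominal 90% interval has coverage below 85% for about a quarter of the selected samples, and coverage zero for some.

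### 1.3 Contributions

Our results concern a selected model of fixed size, surrounded by irrelevant Gaussian covariates. The precise assumptions are in Section 3.1.

1. For $\tau\ne1/2$ and a single borderline coefficient that varies with $\tau$, we find the dimension at which the WPH guarantee fails (Theorem 1).
2. In that setting we bound the length of every interval that has the guarantee (Theorem 2). A corrected pivot attains the bound on expected length to first order (Theorem 3).
3. In an example with $\sqrt n\ll\log p\ll n$, length bounded by a multiple of $n^{-1/2}$ is impossible even if one conditions only on the selected set (Theorem 4).
4. Perturbing the quantile level by a small amount of random size restores the guarantee for $\log p=o(\sqrt n)$ (Theorem 5).

## 2 Related work

**Randomized selective inference.** Tian and Taylor (2018) developed randomized selection. The change of variables from the noise to the solution and its subgradient is due to Tian Harris et al. (2016). The WPH pivot extends the exact Gaussian pivot of Panigrahi, Fry and Taylor (2024).

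Guarantees for non-Gaussian data appear in Panigrahi (2023), Rasines and Young (2023) and, for M-estimators with fixed $p$, Perry, Panigrahi and Witten (2026). Yuan, Teng and Zhou (2026) treat distributed quantile regression. We know of no earlier result in which the subgradient reveals the noise through its variance.

**Length of conditional intervals.** Finer conditioning costs information (Fithian, Sun and Taylor, 2014). Kivaranovic and Leeb (2021) show that the polyhedral intervals of Lee et al. (2016) typically have infinite expected length. Hoff and Tokdar (2025) prove such a statement for every conditionally valid interval in a selection problem without randomization.

Kivaranovic and Leeb (2024) show that randomization gives bounded length in Gaussian models. This is the closest earlier work. Our lower bounds show that the conclusion can fail in quantile regression even though the randomization variance is fixed.

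**Tools.** The smoothed loss comes from Fernandes, Guerre and Horta (2021) and He et al. (2023). We use Pratt's (1961) identity for expected length, and Le Cam's approximation of locally normal experiments by exponential families (Le Cam and Yang, 2000).

## 3 The pivot and the subgradient

### 3.1 Basics

Fix $\tau\in(0,1)$, $\delta>0$ and $\alpha\in(0,1/2)$, and write $z_\alpha=\Phi^{-1}(1-\alpha)$. Fix $E=\{1,\dots,q\}$, a sign vector $s$ and an index $j\in E$. Write $u=x_E$, and let $E'$ be the complement of $E$. The law $F_n$ of $(y,x)$ and the dimension $p>q$ may depend on $n$.

As in WPH, the target is $\theta_n=b_{n,j}$, where

$$
\mathbb E[u\psi^0]=0,\qquad \psi^0=1\{y\le u^\top b_n\}-\tau .
$$

The conditional quantile need not be linear.

**Assumption A.** We have $u_1=1$. For a constant $L$, $\mathbb E\|u\|^4\le L$ and the conditional density $f(\cdot\mid u)$ of $y$ is $L$-Lipschitz. For positive definite matrices $J$ and $H$,

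$$
\mathbb E[f(u^\top b_n\mid u)uu^\top]\to J,\qquad \mathbb E[(\psi^0)^2uu^\top]\to H .
$$

**Assumption B.** The vector $x_{E'}\sim N(0,\Sigma)$ is independent of $(y,u)$, and $\Sigma\ne0$ has diagonal entries at most one. With $\Gamma_v=v\Sigma+\delta^2I$,

$$
\frac1{2n}\operatorname{tr}\big\{(\Sigma\Gamma_{\tau(1-\tau)}^{-1})^2\big\}\to\gamma\in[0,\infty].
$$

For $\Sigma=I$, this gives $\gamma=\lim (p/n)\big/\big[2\{\tau(1-\tau)+\delta^2\}^2\big]$.

Put $\psi(b)=\Phi\{(u^\top b-y)/h\}-\tau$ and $\Xi(b)=\mathbb E[u\psi(b)]$. Define $\bar b_n$ and $b_n^\lambda$ by $\Xi(\bar b_n)=0$ and $\Xi(b_n^\lambda)=-\lambda s/\sqrt n$. Then $\mu_n=\sqrt n\,b_n^\lambda$ is the rescaled population lasso solution.

**Assumption C.** We have $n^{-1/2}\ll h\ll n^{-1/4}$ and

$$
2\sqrt{(1+\delta^2)\log(n+p)}\le\lambda=o(n^{1/4}).
$$

Moreover $\mu_n\to\mu$, with $s_k\mu_k\in(-\infty,\infty]$ for every $k$.

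Let $\mathcal S$ be the event that (1) has a solution with support $E$ and signs $s$. Its probability has a positive limit under these assumptions, so none of our results relies on a rare selection.

Define

$$
\dot b=J^{-1}He_1/\{\tau(1-\tau)\}.
$$

The identity in Section 1.2 gives $\mathbb E[(\psi^0)^2u]=\tau(1-\tau)\mathbb Eu$. Differentiating the equation for $b_n$ then shows that $\dot b=\lim\partial b_n/\partial\tau$. Thus $\dot b_j\ne0$ means that the effect of variable $j$ changes with the quantile level. In a linear location-scale model, this holds for every variable that affects the scale.

The negative results use one further assumption.

**Assumption D.** We have $\tau\neq1/2$, $\dot b_j\ne0$ and $s_j=1$. The limit $\mu_j$ is finite, and $|\mu_k|=\infty$ for $k\ne j$.

Whenever $\gamma<\infty$ or Assumption D holds, set

$$
\varrho=(1-2\tau)\sqrt\gamma,\qquad
\Lambda=\sqrt\gamma\;\tau(1-\tau)\,|1-2\tau|\,|\dot b_j| .
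$$

For an interval $C_n$, let $\pi_n=\mathbb P(\theta_n\in C_n\mid\mathcal S,\widehat D,\widehat V)$. We call $C_n$ *conditionally exact* if $\pi_n\to1-\alpha$ in probability given $\mathcal S$. We call it *conditionally valid* if $(1-\alpha-\pi_n)_+\to0$ in the same sense. These notions ask for coverage only at typical values of $(\widehat D,\widehat V)$, so our negative results also rule out uniform versions.

### 3.2 The SQR estimators

Let $\widehat b$ be the unpenalized SQR estimator on $E$. Let $\widetilde B$ solve

$$
\mathcal T_n(\widetilde B)=\omega_E,\qquad
\mathcal T_n(t)=n^{-1/2}\sum_iu_i\psi_i(b_n^\lambda+t/\sqrt n)+\lambda s,\tag{3}
$$

with $\widetilde B=0$ if there is no unique solution. Put $B=\mu_n+\widetilde B$ and $\widehat\psi_i=\psi_i(B/\sqrt n)$, and define

$$
\widehat v=\frac1n\sum_i\widehat\psi_i^{\,2},\qquad
v_n=\mathbb E\,\psi(b_n^\lambda)^2,\qquad
D=\omega_{E'}-n^{-1/2}\sum_ix_{i,E'}\widehat\psi_i .
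$$

When (3) has a unique solution, (2) shows that

$$
\mathcal S=\{\operatorname{sign}B=s,\ \|D\|_\infty\le\lambda\}.
$$

On this event $\sqrt n\,\widehat\beta_E=B$ and $\widehat D=(\lambda s,D)$.

**Proposition 1.** *Suppose that Assumption A holds, $n^{-1/2}\ll h\ll n^{-1/4}$ and $\lambda=o(\sqrt n)$. Then $S_n=n^{-1/2}\sum_iu_i\psi_i^0\Rightarrow N(0,H)$, and (3) has a unique solution with probability tending to one. Moreover,*

$$
\sqrt n(\widehat b-b_n)=-J^{-1}S_n+o_p(1),\qquad
\widetilde B=J^{-1}(\omega_E-S_n)+o_p(1),
$$

$$
\sqrt n(\widehat v-v_n)=(1-2\tau)\,\omega_1+o_p(1).\tag{4}
$$

Write $\mathcal X=(y_i,u_i)_{i\le n}$. Under Assumption B, the law of $D$ given $(\mathcal X,\omega_E)$ is exactly $N(0,\Gamma_{\widehat v})$. The normalized score and information of this family are

$$
\Delta(v)=\frac{D^\top\Gamma_v^{-1}\Sigma\Gamma_v^{-1}D-\operatorname{tr}(\Sigma\Gamma_v^{-1})}{2\sqrt n},
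\qquad
\gamma_n=\frac{\operatorname{tr}\{(\Sigma\Gamma_{v_n}^{-1})^2\}}{2n}.
$$

**Proposition 2.** *Under Assumptions A–C, $\mathbb P(\|D\|_\infty>\lambda)\to0$. If also $\tau\ne1/2$ and $\gamma>0$, then $\widehat\omega_n=\Delta(v_n)/\{(1-2\tau)\gamma_n\}$, which is a function of $D$ alone, satisfies*

$$
(S_n,\omega_E,\widehat\omega_n)\Rightarrow(S,\omega_E,\widehat\omega),\qquad \widehat\omega=\omega_1+\zeta/\varrho .
$$

*Here $S\sim N(0,H)$, $\omega_E$ and $\zeta\sim N(0,1)$ are independent, and $\zeta/\varrho=0$ if $\gamma=\infty$.*

### 3.3 The WPH pivot and a corrected pivot

Define

$$
\sigma^2=e_j^\top J^{-1}HJ^{-1}e_j,\quad
a=\frac{J^{-1}HJ^{-1}e_j}{\sigma^2},\quad
c=Ja,\quad
\kappa=\frac{\delta}{\|c\|},\quad
\Pi=I-\frac{cc^\top}{\|c\|^2},
$$

$$
\mathcal I(B)=\{t\in\mathbb R:\operatorname{sign}(B+ta)=s\}.
$$

Note that $a_j=1$. A subscript $n$ indicates that $J,H$ are replaced by the population matrices used in WPH, namely $J_n=\nabla\Xi(\bar b_n)$ and $H_n=\mathbb E[\psi(\bar b_n)^2uu^\top]$.

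For independent standard normal $\xi,\xi'$, let

$$
G_{\sigma,\kappa}(z,\mathcal J)=\mathbb P(\sigma\xi\le z\mid\sigma\xi+\kappa\xi'\in\mathcal J).
$$

**Proposition 3.** *Suppose that Assumptions A–C hold, and put $Z_\theta=\sqrt n(\widehat b_j-\theta)$. On $\mathcal S$, the variable $\widehat V$ is a one-to-one function of $V_n=\Pi_nJ_n\widetilde B$, and the WPH pivot at $\theta$ equals*

$$
G_{\sigma_n,\kappa_n}\big(Z_\theta,\ \mathcal I_n(B)+Z_\theta+\widetilde w\big),\tag{5}
$$

*where*

$$
\widetilde w=\frac{c_n^\top\{J_n(B-\sqrt n\,\widehat b)+\lambda s\}}{\|c_n\|^2}=\frac{c^\top\omega_E}{\|c\|^2}+o_p(1).
$$

The pivot therefore relies on a single direction $c$ of the noise. This direction involves $\omega_1$ exactly when the coefficient varies with $\tau$, because

$$
c_1=\tau(1-\tau)\dot b_j/\sigma^2,\qquad |\varrho c_1|=\Lambda/\sigma^2 .\tag{6}
$$

For $\gamma<\infty$, we correct the pivot by keeping only the part of the noise that $D$ does not reveal. Put

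$$
\kappa_*^{-2}=\kappa^{-2}+\Lambda^2/\sigma^4,\qquad
\widehat w_*=\kappa_*^2\big\{c^\top\omega_E/\delta^2-(1-2\tau)c_1\Delta(\widehat v)\big\}.
$$

For positive $\alpha_1,\alpha_2$ with $\alpha_1+\alpha_2=\alpha$, define

$$
C_n^*=\big\{\theta:\ \alpha_1\le G_{\sigma,\kappa_*}(Z_\theta,\ \mathcal I(B)+Z_\theta+\widehat w_*)\le1-\alpha_2\big\}.
$$

This uses the population matrices $J,H$, as WPH do, and also $\Sigma$. We write $C_n^{\rm WPH}$ for the equal-tailed interval obtained from (5).

We use the following result of Kivaranovic and Leeb (2024, Theorem 1 and Lemma A.6). For an open interval $\mathcal J$, the map $m\mapsto G_{\sigma,\kappa}(z-m,\mathcal J-m)$ is strictly decreasing. The points at which it equals $\alpha_1$ and $1-\alpha_2$ differ by at most

$$
(z_{\alpha_1}+z_{\alpha_2})\sqrt{\sigma^2+\sigma^4/\kappa^2}.\tag{7}
$$

In particular, $\sqrt n\,|C_n^{\rm WPH}|$ is bounded by a constant.

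### 3.4 Contrast with least squares regression

For the squared loss, $\widehat v$ is the mean squared residual. It exceeds its value at the unpenalized fit by

$$
n^{-1}(\omega_E-\lambda s)^\top\Big(n^{-1}\sum_iu_iu_i^\top\Big)^{-1}(\omega_E-\lambda s).
$$

The noise enters at order $\lambda/n$, compared with $n^{-1/2}$ in (4). The two pivots have the same form, but their conditioning events carry different information.

## 4 Asymptotic theory

The first result locates the point at which the WPH guarantee fails.

**Theorem 1.** *Suppose that Assumptions A–C hold, and take $C_n=C_n^{\rm WPH}$.*

*(i) If $\gamma<\infty$ and $\Lambda=0$, then $C_n$ is conditionally exact.*

*(ii) If Assumption D holds and $\gamma\in(0,\infty]$, then $\liminf_n\mathbb P(\pi_n\le\epsilon\mid\mathcal S)>0$ for every $\epsilon>0$.*

*(iii) For every $\gamma$, $\mathbb P(\theta_n\in C_n\mid\mathcal S)\to1-\alpha$.*

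We make three comments.

1. Under Assumption D with $\Sigma=I$, the guarantee holds if and only if $p=o(n)$. For the median, or when $\dot b_j=0$, it also holds when $p/n$ has a finite limit.
2. By (iii), the errors cancel when averaged over the subgradient. A simulation that reports average coverage will not detect them. They matter when a later decision uses $\widehat D$, such as a check for omitted variables based on $\|D\|^2$.
3. The size of the effect is governed by the signal-to-noise ratio $\varrho^2\delta^2$ of $\widehat\omega$. For $\Sigma=I$, it is about $0.055\,p/n$ at the values $(\tau,\delta^2)=(0.7,1)$ of the main WPH simulations. It is about $0.46\,p/n$ at the values $(0.1,0.5)$ of their data analysis.

For the lower bound, we require validity only along the local perturbations

$$
dF_{n,t}=\{1+tn^{-1/2}\psi(\bar b_n)\}\,dF_n,\qquad t\in\mathbb R .
$$

These again satisfy Assumptions A–C, with the same $J,H,\Sigma$ (Lemma 3). Put

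$$
\varsigma^2=\sigma^2+\delta^2(J^{-2})_{jj},\qquad
\mathcal K=\sigma^2\log(1/\alpha)\,\frac{\phi(\mu_j/\varsigma)}{\varsigma\,\Phi(\mu_j/\varsigma)} .
$$

**Theorem 2.** *Suppose that Assumptions A–D hold with $\gamma\in(0,\infty]$. Let $C_n$ be any interval computed from the data and $\omega$. It may depend on $F_n$, but not on $t$. Suppose that it is conditionally valid under $F_{n,t}$ for each fixed $t$. Then the following hold under $F_n$.*

*(i) For every $\ell<2z_\alpha\Lambda$, $\ \liminf_n\mathbb P(\sqrt n\,|C_n|>\ell\mid\mathcal S)>0$.*

*(ii) For every $\eta\in(0,1)$ there is a constant $C_\eta$, not depending on $\gamma$ or on the interval, such that*

$$
\liminf_n\sqrt n\;\mathbb E\big[|C_n|\,\big|\,\mathcal S\big]\ge(1-\eta)\,\mathcal K\log\Lambda-C_\eta .
$$

*In particular, the left side is infinite if $\gamma=\infty$.*

**Theorem 3.** *Suppose that Assumptions A–C hold with $\gamma<\infty$. Then $C_n^*$ is conditionally exact, and*

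$$
\sqrt n\,|C_n^*|\le(z_{\alpha_1}+z_{\alpha_2})\sqrt{\sigma^2+\sigma^4/\kappa^2+\Lambda^2}.
$$

*Suppose also that Assumption D holds and $\Lambda\ge1$. For every $\eta>0$ there are $\alpha_1,\alpha_2$ and $C_\eta$, not depending on $\gamma$, such that*

$$
\limsup_n\sqrt n\;\mathbb E\big[|C_n^*|\,\big|\,\mathcal S\big]\le(1+\eta)\,\mathcal K\log\Lambda+C_\eta .
$$

Take $\Sigma=I$, and let first $n$ and then the limit of $p/n$ tend to infinity. Theorems 2 and 3 show that the optimal expected length is

$$
\{\mathcal K/2+o(1)\}\;n^{-1/2}\log(p/n).
$$

They also show that the best deterministic bound on the length has order $\sqrt p/n$.

By Theorem 1(iii), one can avoid this cost by asking only for coverage given the selected model. In much higher dimension, even that can fail to give bounded length.

**Theorem 4.** *Let $q=1$, $u=1$, $\tau<1/2$, $n^{-1/2}\ll h\ll n^{-1/4}$ and $\sqrt n\ll\log p\ll n$. Let $y\sim N(m_n,1)$ be independent of $x_{E'}\sim N(0,I)$. Let $\mathcal M$ be the event that (1) has a solution with support $\{1\}$. There are $m_n$ and $\lambda\asymp\sqrt{\log p}$ such that $\mathbb P(\mathcal M)$ has a positive limit and the following holds.*

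*If an interval $C_n$ has asymptotic coverage at least $1-\alpha$ given $\mathcal M$ under each $F_{n,t}$, then*

$$
\liminf_n\mathbb P(\sqrt n\,|C_n|>\ell\mid\mathcal M)>0\qquad\text{for every }\ell<\infty .
$$

Finally, the information in $D$ can be masked. Draw $\vartheta$ uniformly from $[n^{-1/8},2n^{-1/8}]$ and draw random signs $\varepsilon_i$, all independently of everything else. In (1), replace $\omega$ by

$$
\omega'=\omega+\vartheta\,n^{-1/2}\sum_i\varepsilon_ix_i .\tag{8}
$$

This amounts to fitting observation $i$ at the quantile level $\tau+\vartheta\varepsilon_i$. It does not require knowledge of $\Sigma$.

**Theorem 5.** *Suppose that Assumptions A–C hold and that selection uses (8). Then $\mathbb P(\mathcal S)$ has the same limit as before, and the unmodified interval $C_n^{\rm WPH}$ is conditionally exact for every $\gamma\in[0,\infty]$.*

**Remark (other designs).** Appendix C.6 proves three extensions of the negative results.

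(a) Theorems 1(ii) and 2 hold, with $\Sigma=I$, if the entries of $x_{E'}$ are i.i.d. with mean zero, variance one and $\mathbb Ee^{tx}\le e^{t^2/2}$.

(b) Theorem 2 holds if $x_{E'}=Au+x'$, where $x'$ is as in Assumption B, $\|A\|_{\rm op}$ is bounded, $\|As\|_\infty\le1/2$, and $\lambda$ is at least four times its lower limit in Assumption C. This allows the autoregressive correlation used by WPH.

(c) The sub-Gaussian assumption of WPH, read literally, forces centered covariates, although their simulation models have an intercept. The conclusion of Theorem 1(ii) also holds in a centered example. There $q=1$, $u$ is a random sign, $\Sigma=I$, $\gamma>0$, $\tau\ne1/2$, and $y=u+(2+u)\{\xi-\Phi^{-1}(\tau)\}$ with $\xi$ an independent standard normal.

## 5 Discussion

Conditioning on the subgradient is usually treated as a computational convenience. In quantile regression it has a statistical cost, measured by $\Lambda$. This quantity combines the dimension, the third cumulant $\tau(1-\tau)(1-2\tau)$ of the score, and the derivative of the coefficient in $\tau$. Our results do not contradict the theorem of WPH, which is for fixed $p$.

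Several cases remain open. We have not treated selected models of growing size. Our positive results require Gaussian irrelevant covariates and selection probabilities bounded away from zero. We have also not analyzed the original randomization when $\gamma=\infty$ and $(1-2\tau)\dot b_j=0$.

## Appendix A: Proofs for results in Section 3

### A.1 Proof of Proposition 1

*Population quantities.* An $L$-Lipschitz density is bounded by $\sqrt L$. Smoothing changes its distribution function by at most $Lh^2/2$. Hence $\Xi(b_n)=O(h^2)$. The Jacobian $\nabla\Xi$ is uniformly Lipschitz, and $\nabla\Xi(b_n)\to J$.

The inverse function theorem gives $\bar b_n$ and $b_n^\lambda$, with

$$
\bar b_n-b_n=O(h^2),\qquad
\sqrt n\,J_n(b_n^\lambda-\bar b_n)=-\lambda s+O(\lambda^2/\sqrt n).\tag{9}
$$

Let $b'$ denote either of these points. Then

$$
\mathbb E\big[\|u\|^2|\psi(b')-\psi^0|\big]=O(h+\|b'-b_n\|)\to0 .
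$$

It follows that $J_n\to J$, $H_n\to H$ and $v_n\to\tau(1-\tau)$. Also, by Chebyshev's inequality,

$$
n^{-1/2}\sum_i\{u_i\psi_i(b')-\Xi(b')\}=S_n+o_p(1).
$$

Lyapunov's theorem gives $S_n\Rightarrow N(0,H)$.

*Kernel averages.* Put $\chi=\Phi(1-\Phi)$. Let $k\in\{\phi,\chi'\}$ and $g(u)\in\{u,uu^\top\}$. Uniformly over $\|t\|\le M$,

$$
\frac1{nh}\sum_ik\Big(\frac{u_i^\top(b'+t/\sqrt n)-y_i}{h}\Big)g(u_i)
=\Big(\int k\Big)\mathbb E[f(u^\top b_n\mid u)g(u)]+o_p(1).\tag{10}
$$

Indeed, at $t=0$ the bias is $O(h+\|b'-b_n\|)$ and the variance is $O(1/(nh))$. The oscillation in $t$ of one term $h^{-1}k(\cdot)$ is at most

$$
h^{-2}\int_{|r|\le M\|u\|/\sqrt n}\big|k'\{(u^\top b'-y+r)/h\}\big|\,dr .
$$

Its expectation given $u$ is $O(\|u\|/(\sqrt n\,h))$. Since $\sqrt n\,h\to\infty$, (10) follows.

*The estimators.* Taking $k=\phi$ in (10) gives, uniformly on compact sets,

$$
\nabla\mathcal T_n(t)=J+o_p(1),\qquad \mathcal T_n(t)=S_n+Jt+o_p(1).\tag{11}
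$$

With probability tending to one, the $u_i$ span $\mathbb R^q$, so $\mathcal T_n$ is the gradient of a strictly convex function. By (11), $\mathcal T_n-\omega_E$ points outward on any sphere of fixed radius about $J^{-1}(\omega_E-S_n)$, with probability tending to one. It therefore has a unique zero, which lies inside that sphere.

The same argument with $\lambda=0$ and $\omega_E=0$ treats $\widehat b$, since $\sqrt n\,h^2\to0$.

*The mean squared score.* We have the exact identity

$$
\psi(b)^2=\tau(1-\tau)+(1-2\tau)\psi(b)-\chi\{(u^\top b-y)/h\}.\tag{12}
$$

Let $\widehat\chi(b)$ be the sample mean of $\chi\{(u^\top b-y)/h\}$. The variance of $\sqrt n\,\widehat\chi(b_n^\lambda)$ is $O(h)$. Since $\int\chi'=0$, (10) gives

$$
\sqrt n\{\widehat\chi(B/\sqrt n)-\widehat\chi(b_n^\lambda)\}=o_p(1).
$$

The first coordinate of (3) reads $n^{-1/2}\sum_i\{\widehat\psi_i-\mathbb E\psi(b_n^\lambda)\}=\omega_1$. Substituting these facts in (12) proves (4). ∎

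### A.2 Proof of Proposition 2

Since $\widehat v\le1$,

$$
\mathbb P(\|D\|_\infty>\lambda)\le2p\,e^{-\lambda^2/\{2(1+\delta^2)\}}\to0 .
$$

Let $d_k\in[0,1/v_n]$ be the eigenvalues of $\Sigma\Gamma_{v_n}^{-1}$. Then $\gamma_n=\sum_kd_k^2/(2n)\to\gamma$, because $v_n\to\tau(1-\tau)$. Put $\nu=\sqrt n(\widehat v-v_n)$ and $t_k=\nu d_k/\sqrt n$.

The coordinates $\xi_k$ of $\Gamma_{\widehat v}^{-1/2}D$ in an eigenbasis of $\Sigma$ are i.i.d. standard normal and independent of $(\mathcal X,\omega_E)$. Direct substitution gives

$$
\Delta(v_n)=\gamma_n\nu+\sum_k\frac{d_k(1+t_k)}{2\sqrt n}(\xi_k^2-1),\qquad
\Delta(\widehat v)=\sum_k\frac{d_k}{2\sqrt n\,(1+t_k)}(\xi_k^2-1).\tag{13}
$$

As $\max_k|t_k|=O_p(n^{-1/2})$, both sums equal $\sqrt{\gamma_n}\{\zeta_n+o_p(1)\}$, where

$$
\zeta_n=\sum_kd_k(\xi_k^2-1)/(2\sqrt{n\gamma_n}).
$$

If $\gamma>0$, then $\sum_kd_k^2\to\infty$, and Lyapunov's theorem gives $\zeta_n\Rightarrow N(0,1)$. The claim now follows from (4). ∎

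### A.3 Proof of Proposition 3

In this proof, $M^j,N^j,Q^j,P^j,T,\widehat U$ and $\widehat\Gamma$ are the objects defined in Section 3 of WPH. Their pivot is the distribution function, at $\sqrt n\,\widehat b_j$, of the density proportional to $\phi\{(z-\sqrt n\theta)/\sigma_n\}W_0(z)$, where

$$
W_0(z)\propto\int\exp\big\{-\|Q^jr+M^jz+N^j\sqrt n\,\widehat\Gamma+P^j\|^2/(2\delta^2)\big\}\,dr .
$$

The integral runs over the values $r$ of $\widehat U$ that are compatible with $\widehat V$ and the signs.

Under Assumption B, the $E'$ blocks of $M^j$, $T$ and $Q^j$ vanish, so only the $E$ blocks matter. With $l=c_n^\top J_nB/\|c_n\|^2$, the definitions give

$$
M^j_E=-c_n,\quad Q^j_E=-\kappa_n^2c_n,\quad \widehat U=-l/\kappa_n^2,\quad
\widehat V=\operatorname{Diag}(s)(B-a_nl),
$$

$$
(N^j\widehat\Gamma)_E=-J_n\widehat b+c_n\widehat b_j,\qquad
P^j_E=J_nB-c_nl+\lambda s .
$$

Thus $J_n\operatorname{Diag}(s)\widehat V=\Pi_nJ_nB$, which proves the claim about $\widehat V$.

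Substituting $t=-\kappa_n^2r-l$ gives

$$
W_0(z)\propto\int_{\mathcal I_n(B)}\exp\big\{-(t-z+\sqrt n\,\widehat b_j+\widetilde w)^2/(2\kappa_n^2)\big\}\,dt,
$$

which is (5). Finally, (9), Proposition 1 and $\lambda=o(n^{1/4})$ give

$$
J_n(B-\sqrt n\,\widehat b)+\lambda s=\omega_E+o_p(1).\qquad∎
$$

## Appendix B: Supporting results for Section 4

Weak convergence does not control conditional laws, so the positive results need an approximation in total variation.

By Strassen's theorem, we can construct $S^*\sim N(0,H_n)$ from $\mathcal X$ and independent auxiliary randomness so that $S^*-S_n\to0$ in probability. Put $\omega^*=S^*+J_n\widetilde B$. Then $\omega^*=\omega_E+o_p(1)$.

**Lemma 1.** *Suppose that Assumptions A–C hold. The law of $(\mathcal X,S^*,\widetilde B,D)$ is within $o(1)$ in total variation of a law $\mathbb P^*$ with the following properties.*

*(i) The vector $\omega^*$ is $N(0,\delta^2I)$ and is independent of $(\mathcal X,S^*)$, whose law is unchanged.*

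*(ii) If $\gamma<\infty$, there is a function $R$ of $D$ such that $\zeta^*=R-\varrho\omega_1^*$ is standard normal and independent of $(S^*,\omega^*)$. Given $R$, the vector $D$ is independent of $(S^*,\omega^*)$. Moreover $\Delta(\widehat v)=\sqrt\gamma\,\zeta^*+o_p(1)$.*

*Proof.* (i) Let $\phi_\delta$ be the density of $\omega_E$. Given $(\mathcal X,S^*)$, and provided the $u_i$ span $\mathbb R^q$, the solution of (3) has subprobability density

$$
\phi_\delta(\mathcal T_n(t))\det\nabla\mathcal T_n(t).
$$

By (11), this differs from $\phi_\delta(S^*+J_nt)\det J_n$ by $o_p(1)$, uniformly on compact sets. The latter densities are tight in probability. The total variation distance therefore tends to zero in probability, and hence in mean.

(ii) Let $P_\nu=N(0,\Gamma_{v_n+\nu/\sqrt n})$. Under $P_0$, the variable $\Delta(v_n)$ has a continuous law. Let $R$ be its increasing transform to a standard normal variable. Then $\Delta(v_n)=\sqrt\gamma R+o_p(1)$ under $P_0$. This follows from the central limit theorem in A.2 if $\gamma>0$, and both sides are $o_p(1)$ if $\gamma=0$.

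For bounded $\nu$, put $t_k=\nu d_k/\sqrt n$. With $\xi_k$ the standardized coordinates of $D$ under $P_0$,

$$
\log\frac{dP_\nu}{dP_0}=\frac12\sum_k\Big\{\frac{t_k\xi_k^2}{1+t_k}-\log(1+t_k)\Big\}
=\nu\sqrt\gamma R-\frac{\gamma\nu^2}2+o_p(1).
$$

Define the probability law $\bar P_\nu$ by $d\bar P_\nu/dP_0=\exp(\nu\sqrt\gamma R-\gamma\nu^2/2)$. These densities are bounded in $L^2(P_0)$. Hence $\int(d\bar P_\nu-dP_\nu)_+\to0$, uniformly for bounded $\nu$.

In the family $\bar P_\nu$, the statistic $R$ is sufficient and has law $N(\nu\sqrt\gamma,1)$. In particular,

$$
\|\bar P_\nu-\bar P_{\nu'}\|_{\rm TV}\le\sqrt\gamma\,|\nu-\nu'| .
$$

By (4), we may therefore replace the conditional law of $D$ by $\bar P_{(1-2\tau)\omega_1^*}$, at a cost of $o(1)$. This gives the independence statements. Finally, (13) gives

$$
\Delta(\widehat v)=\Delta(v_n)-\gamma\sqrt n(\widehat v-v_n)+o_p(1)=\sqrt\gamma\,\zeta^*+o_p(1).\qquad∎
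$$

For $\gamma<\infty$, define

$$
Z=-e_j^\top J_n^{-1}S^*,\qquad w=c_n^\top\omega^*/\|c_n\|^2,
$$

$$
\kappa_{*n}^{-2}=\kappa_n^{-2}+\varrho^2c_{n,1}^2,\qquad
w_*=\kappa_{*n}^2(w/\kappa_n^2-\varrho c_{n,1}\zeta^*).
$$

**Lemma 2.** *Under $\mathbb P^*$, the variable*

$$
U^*=G_{\sigma_n,\kappa_{*n}}(Z,\ \mathcal I_n(B)+Z+w_*)
$$

*is uniform given $(D,V_n)$ and $\{\operatorname{sign}B=s\}$. If $D$ is omitted from the conditioning, or is independent of $(S^*,\omega^*)$, the same holds for every $\gamma$ with $\varrho$ set to zero.*

*Proof.* Put $N=-J_n^{-1}S^*-a_nZ$. The variables $Z,N,w,\Pi_n\omega^*,\zeta^*$ are jointly Gaussian and uncorrelated, hence independent. We have

$$
\widetilde B=N+J_n^{-1}\Pi_n\omega^*+a_n(Z+w),\qquad
R=\varrho(\Pi_n\omega^*)_1+(\varrho c_{n,1}w+\zeta^*).
$$

The variable $w_*$ is the residual of $w$ after regression on $\varrho c_{n,1}w+\zeta^*$, and its variance is $\kappa_{*n}^2$.

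Let $\mathcal H=\sigma(N,\Pi_n\omega^*,D)$. By Lemma 1(ii), given $\mathcal H$ the variables $Z$ and $w_*$ are independent, with laws $N(0,\sigma_n^2)$ and $N(0,\kappa_{*n}^2)$.

Both $V_n$ and $B^\circ=B-a_n(Z+w_*)$ are $\mathcal H$-measurable. The sign event is $\{Z+w_*\in\mathcal I_n(B^\circ)\}$, and $\mathcal I_n(B^\circ)=\mathcal I_n(B)+Z+w_*$. Thus $U^*$ is the probability integral transform of $Z$ given $\mathcal H$ and the sign event.

For the last assertion, repeat the argument with $w_*=w$. ∎

**Lemma 3.** *Under the conditions of Proposition 1, each $F_{n,t}$ satisfies Assumption A with constant $L+o(1)$ and the same $J,H$. Its target satisfies*

$$
\sqrt n(\theta_{n,t}-\theta_n)\to-t\sigma^2c_1 .
$$

*Assumptions B and C are inherited from $F_n$, with a finite shift of $\mu$. The likelihood ratio of the sample is bounded in $L^2$ and equals $\exp(tS_{n,1}-t^2H_{11}/2)+o_p(1)$.*

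*Proof.* The function $\psi(\bar b_n)$ is bounded by one and is $1/h$-Lipschitz in $y$. It has mean zero because $u_1=1$. Since $\sqrt n\,h\to\infty$, the Lipschitz constant of the conditional density increases by $o(1)$.

The estimating equations at $b_n$ and $b_n^\lambda$ both change by $tn^{-1/2}\{He_1+o(1)\}$, and their Jacobians still converge to $J$. Both solutions therefore move by

$$
-tn^{-1/2}\{J^{-1}He_1+o(1)\}.
$$

Together with (6), this gives the shifts. The perturbation does not involve $x_{E'}$, so Assumption B is preserved.

The second moment of the likelihood ratio is at most $(1+t^2/n)^n$. Its stated form follows by expanding the logarithm. ∎

## Appendix C: Proofs for results in Section 4

We use two continuity facts. First, $G$ is continuous in $(\sigma,\kappa,z)$ and in the endpoints of a nonempty interval $\mathcal J$, including infinite endpoints. Second, the endpoints of $\mathcal I(B)$ are continuous in $(a,B)$ when all $s_kB_k\in(0,\infty]$.

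### C.1 Proof of Theorem 1

(i) Here $\varrho c_{n,1}\to0$. By Propositions 1 and 3, the pivot (5) at $\theta_n$ equals $U^*+o_p(1)$ on $\mathcal S$. Its coverage indicator thus agrees with $1\{\alpha/2\le U^*\le1-\alpha/2\}$ outside an event of vanishing probability. Lemmas 1 and 2 give

$$
\sup_{0\le g\le1}\Big|\mathbb E\big[(1\{\theta_n\in C_n\}-1+\alpha)\,g(D,V_n)\,1_{\mathcal S}\big]\Big|\to0 .
$$

Since $\mathbb P(\mathcal S)$ has a positive limit, this is conditional exactness.

(iii) Apply the same argument with $g=1$, using the last assertion of Lemma 2.

(ii) In the limit of Proposition 2, put

$$
Z=-e_j^\top J^{-1}S,\qquad w=c^\top\omega_E/\|c\|^2,\qquad O=\mu_j+e_j^\top J^{-1}\Pi\omega_E .
$$

These are independent Gaussian variables. The limiting selection event is $\{B_j>0\}$, where $B_j=Z+w+O$ has variance $\varsigma^2$. The limiting pivot is $G_{\sigma,\kappa}(Z,(-O,\infty))$, which has a continuous law.

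Write $\beta=\sigma^2/(\sigma^2+\kappa^2)$. Given $\sigma\xi+\kappa\xi'>r$, the variable $\sigma\xi-\beta r_+$ is tight, uniformly in $r\in\mathbb R$. Hence coverage implies

$$
|Z-\beta(-O)_+|\le C_\alpha\tag{14}
$$

for a constant $C_\alpha$.

Now reweight the limit law by $e^{\pm t\widehat\omega}$. This leaves $Z$ unchanged and shifts the means of $w$ and $O$ by $tm_w$ and $tm_O$, where $m_w=\pm\kappa^2c_1\ne0$. Choose the sign so that

$$
k=-(m_w+m_O)/\varsigma^2\ge0,
$$

and so that $m_w>0$ if $k=0$.

As $t\to\infty$, the variable $B_j$ stays tight given $B_j>0$. Gaussian regression on $B_j$ then gives

$$
Z=\sigma^2kt+O_p(1),\qquad -O=\{(\sigma^2+\kappa^2)k+m_w\}t+O_p(1).
$$

The left side of (14), divided by $t$, converges in probability to

$$
\sigma^2\big|k-\{k+m_w/(\sigma^2+\kappa^2)\}_+\big|>0 .
$$

So the reweighted coverage tends to zero.

Fix a large $t$, then truncate and rescale the weight. This yields a continuous $g:\mathbb R\to(0,1]$ such that

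$$
\mathbb E[g(\widehat\omega_n)1_{\mathcal S}]\to m>0,\qquad
\lim_n\mathbb E[\pi_n\,g(\widehat\omega_n)1_{\mathcal S}]\le\epsilon m/2 .
$$

Markov's inequality gives $\liminf_n\mathbb P(\pi_n\le\epsilon,\ \mathcal S)\ge m/2$. ∎

In the example of Section 1.2, we have $O=0$ and $\kappa=\sigma$. The limiting pivot is then $U^2$ with $U=\Phi(Z/\sigma)$, and selection is the event $U>\Phi(-\omega_1/\delta)$.

### C.2 Proof of Theorem 2

*Step 1: passage to the limit.* Along a subsequence of any given subsequence, the endpoints of $\sqrt n(C_n-\theta_n)$ converge in law in $[-\infty,\infty]^2$, jointly with the variables of Proposition 2. Let $C$ be the limiting closed interval. In the limit, put

$$
\widetilde B=J^{-1}(\omega_E-S),\qquad V=\Pi J\widetilde B,\qquad B_j=\mu_j+\widetilde B_j .
$$

Write $\mathbb P_+$ for the limit law given $B_j>0$.

The matrices defining $\widehat V$ under $F_{n,t}$ have the same limits as under $F_n$. So under $F_{n,t}$ the conditioning variables determine $\widehat\omega_n$ and a vector equal to $V_n+o_p(1)$. Conditional validity and Lemma 3 then give

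$$
\mathbb E_+\big[e^{tS_1}g(V,\widehat\omega)\,1\{-t\sigma^2c_1\in C\}\big]\ge(1-\alpha)\,\mathbb E_+\big[e^{tS_1}g(V,\widehat\omega)\big]\tag{15}
$$

for all bounded continuous $g\ge0$. Here we used the uniform integrability of the likelihood ratios and the upper semicontinuity of the coverage indicator. Since (15) compares two finite measures, it extends to all measurable $g\ge0$.

*Step 2: choice of the weight.* The map $\widetilde B\mapsto V$ has kernel spanned by $a$, and $a_j=1$. Hence $\widetilde B-a\widetilde B_j$ is a linear function of $V$. Put $\zeta'=(\widehat\omega-\omega_1)/c_1$. Since $S_1=\omega_1-(J\widetilde B)_1$, there is an affine function $l$ such that

$$
S_1=-c_1(B_j+\zeta')+\widehat\omega+l(V).
$$

The variable $\zeta'$ is independent of $B_j$. By (6), its law is $N(0,\epsilon^2)$ with $\epsilon=\sigma^2/\Lambda$.

For $r>0$, take $t=r/c_1$ and $g=\exp\{-t\widehat\omega-tl(V)\}$ in (15). We obtain

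$$
Q_r(-r\sigma^2\in C)\ge1-\alpha,\qquad dQ_r\propto W_r\,d\mathbb P_+,\quad W_r=e^{-r(B_j+\zeta')} .\tag{16}
$$

*Step 3: proof of (i).* Fix $r'>0$ with $\ell<r'\sigma^2<2z_\alpha\Lambda$. The likelihood ratio of $Q_{r+r'}$ to $Q_r$ is a product of a function of $B_j$ and a function of $\zeta'$.

As $r\to\infty$, we have $B_j\to0$ under $Q_r$, so the first factor tends to one boundedly. The second factor shifts $\zeta'$ by $r'\epsilon$ standard deviations. Therefore

$$
\|Q_r-Q_{r+r'}\|_{\rm TV}\to2\Phi(r'\epsilon/2)-1<1-2\alpha .
$$

By (16), for large $r$ the interval $C$ contains both $-r\sigma^2$ and $-(r+r')\sigma^2$ with positive probability under $Q_r$, and hence under $\mathbb P_+$. The portmanteau theorem gives (i) along the subsequence. Since the initial subsequence was arbitrary, (i) follows.

*Step 4: proof of (ii).* For any event $A$, we have $W_r1_A\le\alpha1_A+(W_r-\alpha)_+$. So (16) implies

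$$
\alpha\,\mathbb P_+(-r\sigma^2\in C)\ge\mathbb E_+\min(W_r,\alpha)-\alpha\,\mathbb E_+W_r .
$$

Under $\mathbb P_+$, the density of $B_j$ is bounded, and its limit at zero is

$$
f_0=\frac{\phi(\mu_j/\varsigma)}{\varsigma\,\Phi(\mu_j/\varsigma)} .
$$

Substitute $z=rB_j$ and let $r\to\infty$ with $r\epsilon\to0$. Dominated convergence gives $r\,\mathbb E_+W_r\to f_0$ and

$$
r\,\mathbb E_+\min(W_r,\alpha)\to f_0\int_0^\infty\min(e^{-z},\alpha)\,dz=f_0\,\alpha\{1+\log(1/\alpha)\}.
$$

Hence there is an $M$, not depending on $\epsilon$, such that

$$
\mathbb P_+(-r\sigma^2\in C)\ge(1-\eta)f_0\log(1/\alpha)/r
\qquad\text{for }M\le r\le1/(M\epsilon).
$$

By Pratt's identity, which is Fubini's theorem applied to the length of $C$,

$$
\mathbb E_+|C|\ge\sigma^2\int_0^\infty\mathbb P_+(-r\sigma^2\in C)\,dr\ge(1-\eta)\,\mathcal K\log\frac{\Lambda}{M^2\sigma^2}.
$$

Length is lower semicontinuous in the endpoints, so Fatou's lemma completes the proof. ∎

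### C.3 Proof of Theorem 3

By Lemma 1, $\widehat w_*=w_*+o_p(1)$. The corrected pivot at $\theta_n$ is therefore $U^*+o_p(1)$ on $\mathcal S$, and conditional exactness follows as in C.1. The deterministic bound is (7) with $\kappa_*$ in place of $\kappa$.

Now suppose that Assumption D holds. The rescaled length is bounded, and it is continuous in the arguments of the pivot by strict monotonicity. It suffices to bound its expectation in the limit.

In the limit, $X=B_j-w_*$ is independent of $w_*$ and has law $N(\mu_j,\varsigma^2-\kappa_*^2)$, with variance at least $\sigma^2$. The interval is a translate of

$$
\{m:\alpha_1\le F_m(X)\le1-\alpha_2\},\qquad
F_m(z)=\mathbb P(X'\le z\mid B'>0),
$$

where $X'=m+\sigma\xi$ and $B'=X'+\kappa_*\xi'$.

*Upper endpoint.* Conditioning on $B'>0$ makes $X'$ stochastically larger. The upper endpoint is thus at most $X+\sigma z_{\alpha_1}$.

*Lower endpoint.* Put $\sigma_*^2=\sigma^2+\kappa_*^2$, and let $m<0$. Regression on $B'$ shows that $X'\le B'+\kappa_*|\xi''|$ on $\{B'>0\}$, where $\xi''$ is standard normal and independent of $B'$. Also, for $z>0$,

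$$
\mathbb P(B'>z\mid B'>0)\le e^{-|m|z/\sigma_*^2}.
$$

Fix $\iota\in(0,1)$ and take $\alpha_2=(1-\iota)\alpha$. Choose $M\ge1$ with $\mathbb P(|\xi''|>\iota M)\le\iota\alpha_2$. For $z\ge M\kappa_*$,

$$
1-F_m(z)\le e^{-(1-\iota)|m|z/\sigma_*^2}+\iota\alpha_2 .
$$

On $\{X\ge M\kappa_*\}$, the length is therefore at most

$$
X+\sigma z_{\alpha_1}+\frac{\sigma_*^2}{(1-\iota)X}\log\frac1{(1-\iota)^2\alpha}.
$$

*Expectation.* All constants below are uniform in $\Lambda\ge1$. The event $\{X<M\kappa_*,\,B_j>0\}$ equals $\{-w_*<X<M\kappa_*\}$ and has probability $O(\kappa_*)$. The length is always $O(1/\kappa_*)$, so this event contributes $O(1)$.

The density of $X$ is uniformly Lipschitz, and its value at zero is $\phi(\mu_j/\varsigma)/\varsigma+O(\kappa_*^2)$. Since $1/\kappa_*\asymp\Lambda$,

$$
\sigma_*^2\,\mathbb E\big[X^{-1}1\{X\ge M\kappa_*\}\big]\le\frac{\sigma^2\phi(\mu_j/\varsigma)}{\varsigma}\log\Lambda+O(1).
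$$

Divide by $\mathbb P(B_j>0)=\Phi(\mu_j/\varsigma)$ and take $\iota$ small. ∎

### C.4 Proof of Theorem 4

Take $s=1$. For a given $\lambda=o(\sqrt n)$, choose $m_n$ so that

$$
\mathbb E\psi(0)=\Phi(-m_n/\sqrt{1+h^2})-\tau=-\lambda/\sqrt n .
$$

Then $\mu_n=0$, and $v_n=v_n(\lambda)\in[0,1]$ is continuous in $\lambda$. Let $\bar z=z_{1/(2p)}$. By the intermediate value theorem, we can choose $\lambda$ with

$$
\lambda=\bar z\sqrt{v_n(\lambda)+\delta^2}.
$$

Then $\lambda\asymp\sqrt{\log p}=o(\sqrt n)$, so Proposition 1 applies.

The largest of $p-1$ independent absolute standard normals is $\bar z\{1+O_p(1/\log p)\}$. Since $\log p\gg\sqrt n$, (4) gives

$$
\frac{\|D\|_\infty^2}{\lambda^2}=1+\frac{(1-2\tau)\omega_1+o_p(1)}{\sqrt n\,(v_n+\delta^2)} .
$$

Selecting the intercept with a negative sign requires $n^{-1/2}\sum_i\psi_i(0)-\lambda>\omega_1$. The left side is $-2\lambda+O_p(1)$, so this has vanishing probability. Hence $\mathcal M$ agrees with $\{S_n<\omega_1<0\}$ outside an event of vanishing probability, and $\mathbb P(\mathcal M)$ has a positive limit.

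Apply Step 1 of C.2 with $g=1$. It gives

$$
Q_t(-tH/J\in C)\ge1-\alpha,\qquad dQ_t\propto e^{tS}1\{S<\omega_1<0\}\,d\mathbb P .
$$

Under $Q_t$, the variable $S$ is negative and tends to zero in probability as $t\to\infty$. Thus $\|Q_t-Q_{t+t'}\|_{\rm TV}\to0$ for every fixed $t'>0$. Take $t'H/J>\ell$ and conclude as in Step 3 of C.2. ∎

### C.5 Proof of Theorem 5

Given $(\mathcal X,S^*,\varepsilon,\vartheta)$, the vector $\omega'_E$ is Gaussian with covariance $\delta^2I$ and mean $O_p(n^{-1/8})$. At a cost of $o(1)$ in total variation, we may therefore take $\omega_E'\sim N(0,\delta^2I)$ independent of these variables. Proposition 1 and Lemma 1(i) then apply with $\omega'_E$ in place of $\omega_E$.

Given all of these variables, $D\sim N(0,\Gamma_{v'})$, where

$$
v'=\frac1n\sum_i(\widehat\psi_i-\vartheta\varepsilon_i)^2
=\widehat v-\frac{2\vartheta}n\sum_i\varepsilon_i\widehat\psi_i+\vartheta^2 .
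$$

Both $\widehat v-v_n$ and $n^{-1}\sum_i\varepsilon_i\widehat\psi_i$ are $O_p(n^{-1/2})$. With $\vartheta_0=n^{1/8}\vartheta$, which is uniform on $[1,2]$,

$$
n^{1/4}(v'-v_n)=\vartheta_0^2+r_1\vartheta_0+r_2 .
$$

Here $r_1,r_2=o_p(1)$ are functions of $(\mathcal X,\varepsilon,\omega_E')$, and so are independent of $\vartheta_0$.

By a change of variables, the conditional law of the right side converges in total variation to the law of $\vartheta_0^2$. Since $D$ depends on the other variables only through $v'$, it is independent of $(\mathcal X,S^*,\omega'_E)$ up to a further $o(1)$ in total variation.

Also $v'\le1$ with probability tending to one, so $\mathbb P(\|D\|_\infty>\lambda)\to0$. This gives the claim about $\mathbb P(\mathcal S)$. Conditional exactness follows from the last assertion of Lemma 2, as in C.1(i). ∎

### C.6 Proof of the remark

The proofs of Theorems 1(ii) and 2 use the irrelevant covariates only through Propositions 2 and 3. Theorem 2 needs only the statement about $\widehat V$ in Proposition 3.

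(a) Proposition 3 uses only that $x_{E'}$ is centered and independent of $(y,u)$. Given $(\mathcal X,\omega_E)$, the entries of $D$ are i.i.d. and sub-Gaussian with variance proxy at most $1+\delta^2$. They have variance $\widehat v+\delta^2$ and fourth cumulant $O(1/n)$. The union bound, and Lyapunov's theorem applied to $\|D\|^2$, give Proposition 2.

(b) The vector $D$ acquires the extra term $A(\lambda s-\omega_E)$. Thus $\|D\|_\infty\le3\lambda/4+O_p(1)$ with probability tending to one, and $\lambda\to\infty$. Computing $\Delta(v_n)$ from $D-\lambda As$ changes it by $O_p(n^{-1/2})$, so Proposition 2 holds.

In the notation of A.3, we still have $M^j=-T\operatorname{Diag}(s)a_n$. Hence $\widehat V$ is still a linear function of $B$ whose kernel is spanned by $a_n$.

(c) The intercept entered Proposition 1 only through (4) and the limit $v_n\to\tau(1-\tau)$. That limit still holds because the model is correctly specified. Here $\mu=\infty$, so $\mathbb P(\mathcal S)\to1$ and the limiting pivot is $\Phi(Z/\sigma)$.

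By (10) and (12), formula (4) holds with $\omega_1$ replaced by

$$
n^{-1/2}\sum_i\psi_i^0+k\widetilde B,\qquad k=\mathbb E[f(u\mid u)\,u]\ne0 .
$$

The first term is uncorrelated with $S_n$, because $\mathbb Eu=0$. The limit $\widehat\omega$ of $\widehat\omega_n$ therefore has covariance $k\sigma^2\ne0$ with $Z$.

Reweighting by $e^{t\widehat\omega}$ shifts $Z$ by $tk\sigma^2$, and so sends the coverage to zero as $t\to\infty$. The last paragraph of the proof of Theorem 1(ii) now applies. ∎
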